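\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gw}{\operatorname{gw}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Exact minimax rates for piecewise smoothing with ridgeBART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgeBART model of Yee, Ghosh and Deshpande replaces the constant leaves of Bayesian Additive Regression Trees with sums of ridge functions. Its stated contraction rate on piecewise anisotropic H\"older classes carries a power of $R\log n$, where $R$ is the number of pieces, and requires leaves whose width grows polynomially in $n$ and is tuned to the unknown smoothness. We give a ridgeBART prior, with as little as one ridge function per leaf, that adapts to smoothness of every order. Its posterior contracts at the minimax rate with no logarithmic factor, apart from additive terms for locating the pieces and selecting variables. The design is arbitrary, the function may jump, and each piece may have its own smoothness and its own bounded set of active variables. When $R$ grows polynomially, the improvement is polynomial. For the original prior we show that bounded width suffices and that, with cosine activation, the dependence on $R$ can also be improved, but the logarithm cannot be removed.
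\end{abstract}

\section{Introduction}

\subsection{Motivation: The price of piecewise smoothing}

Many regression surfaces are smooth within groups and change abruptly between them. The chance of making a basketball shot, for example, varies gradually over the court but can differ sharply between types of player. For such problems \citet{Yee} proposed ridgeBART, a version of Bayesian Additive Regression Trees \citep[BART;][]{CGM} in which every leaf holds a small neural network.

Their main theorem concerns a continuous function on $[0,1]^p$ that is anisotropic H\"older, with constant $\lambda$, on each of $R$ boxes. If the exponents have the same harmonic mean $\bar\alpha$ on all boxes, it states posterior contraction at the rate
\begin{equation}\label{eq:old}
(\lambda p)^{\frac{p}{2\bar\alpha+p}}\left(\frac{R\log n}{n}\right)^{\frac{\bar\alpha}{2\bar\alpha+p}}.
\end{equation}
This leaves several questions. The factor $\log n$ is absent from the classical minimax rate. The factor $R$ charges each box as though it filled the whole cube. The number of ridge functions per leaf is a power of $n$ that depends on $\bar\alpha$, although the recommended number is one. Finally, as those authors point out, the rate does not improve when most covariates are irrelevant.

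\subsection{Our Contribution}

We address all four questions when each box involves a bounded number of variables. The ambient dimension may be far larger than $n$.

Our main result, Theorem~\ref{thm:main}, concerns a \emph{standardized} ridgeBART prior that uses no knowledge of the boxes or the smoothness. Theorem~\ref{thm:lower} shows that the leading term of its rate is minimax up to a constant, partition by partition. For fixed $p$ and $\lambda$, with $\alpha_{\max}$ the largest exponent and $p\ge2$, the rate \eqref{eq:old} becomes
\[
n^{-\frac{\bar\alpha}{2\bar\alpha+p}}\qquad\text{for all}\qquad R\le n^{\frac{\bar\alpha}{\alpha_{\max}(2\bar\alpha+p)}}.
\]
For instance, for smoothness two on $n^{1/6}$ rectangles in the plane, $n^{-5/18}(\log n)^{1/3}$ improves to $n^{-1/3}$. The result covers the cosine, hyperbolic tangent and sigmoid activations at every smoothness. For fixed $R$ and $\lambda$ it covers the ReLU when $\bar\alpha<2p$.

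Theorem~\ref{thm:orig} keeps the prior analyzed by \citet{Yee}. It shows that leaves of bounded width suffice, and for the cosine it improves \eqref{eq:old} polynomially when $R$ grows polynomially. It also shows that this prior does lose the logarithm, which is our reason for changing it.

Section~\ref{sec:review} recalls ridgeBART and Section~\ref{sec:prior} defines the standardized prior. Section~\ref{sec:theory} states the results and relates them to earlier work. Section~\ref{sec:disc} describes their limits, and Appendix~\ref{sec:proofs} contains the proofs.

\section{A review of ridgeBART}\label{sec:review}

We observe $y_i=f_0(\bx_i)+\sigma_0\xi_i$ for $i\le n$, where $\bx_i\in[0,1]^p$ are deterministic, the $\xi_i$ are independent standard normal, and $\sigma_0>0$ is fixed and unknown. The ridgeBART model writes $f$ as a sum of $M$ trees. Each tree divides the cube into boxes and, on the box of leaf $\ell$, returns
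\[
\sum_{u=1}^D\beta_{\ell u}\,\varphi(\omega_{\ell u}^\top\bx+b_{\ell u}).
\]
We call $D$ the width, the $\beta_{\ell u}$ outer weights, and the $(\omega_{\ell u},b_{\ell u})$ inner weights. The vector of all weights in leaf $\ell$ is $\theta_\ell$.

\textbf{Inner weights.} Independently across leaves, a precision $\rho_\ell$ has a fixed gamma distribution and the $\omega_{\ell u}$ are conditionally independent $\mathcal N(0,\rho_\ell^{-1}I)$. The offsets $b_{\ell u}$ are independent, uniform on $[0,2\pi]$ for the cosine and standard normal otherwise.

\textbf{The original prior.} By this we mean the inner-weight prior above together with the following conditions from the analysis of \citet{Yee}. We take the observed values as candidate cutpoints.
\begin{itemize}
\item[(P1)] A node at depth $h$ that contains two distinct design points splits with probability $\gamma^h$. The root has depth one and $\gamma\in(0,1/2)$ is fixed. The rule $\{x_j\le c\}$ uses a uniformly chosen variable that is not constant in the node, and a uniformly chosen observed value that leaves both children nonempty.
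\item[(P2)] Given the trees, the outer weights are centered Gaussian, with covariance eigenvalues between two positive constants.
\item[(P3)] Independently, $\sigma^2$ has a fixed inverse gamma distribution.
\end{itemize}

The argument given for \eqref{eq:old} holds the inner weights fixed in its prior mass and entropy calculations, and its ridge approximation lemmas involve the smallest exponent rather than $\bar\alpha$. We therefore use none of its lemmas. The inner weights are random throughout this paper.

\section{Introducing standardized ridgeBART}\label{sec:prior}

Under the original prior, specifying a leaf to the required accuracy costs about $\log n$ in negative log probability. The cost comes from the depth of the leaf, its cutpoint, and its weights. We make each of these costs constant on average by measuring every leaf on its own scale.

Fix integers $D\ge1$ and $1\le d\le p$, and a number $\gamma\in(0,1/2)$. Here $d$ is an upper bound on the number of variables needed in any one box. In fixed dimension one takes $d=p$. We keep (P3) and the inner-weight prior, now in dimension $d$, and draw the forest as follows.
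\begin{itemize}
\item[(S1)] There are $G\ge1$ groups of trees, with $\Pi(G=g)=(2p-1)(2p)^{-g}$. Independently, each group receives a uniformly chosen set of $d$ variables, and contains $j\ge1$ trees with probability $2^{-j}$.
\item[(S2)] Each node splits independently with probability $\gamma$, on a variable chosen uniformly from its group's set. With probability $1-1/n$ the cut is at the midpoint of the node's side, and ties go left. Otherwise it is a \emph{data cut}: it is at the value of that variable in a uniformly chosen observation, and a fair coin decides where ties go. Empty nodes are allowed and have no effect.
\item[(S3)] Let leaf $\ell$ contain $n_\ell$ design points. Let $\bz_\ell(\bx)\in[0,1]^d$ be the group's variables, with each side of the leaf mapped affinely onto $[0,1]$. A side of length zero is mapped to $0$. On its box the leaf returns
\begin{equation}\label{eq:leaf}
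g_\ell(\bx;\theta_\ell)=\frac1{\sqrt{n_\ell\vee1}}\sum_{u=1}^D\beta_{\ell u}\,\varphi\big(\omega_{\ell u}^\top\bz_\ell(\bx)+b_{\ell u}\big).
\end{equation}
Independently across leaves, $\tau_\ell^2$ has a fixed inverse gamma distribution and the $\beta_{\ell u}$ are conditionally independent $\mathcal N(0,\tau_\ell^2)$.
\end{itemize}

Every draw is an ordinary ridgeBART forest of width $D$, and $D=1$ is allowed. The prior does not depend on the responses. The outer weights remain conditionally Gaussian, so they can still be integrated out leaf by leaf. Giving groups their own variables follows the additive construction of \citet{YT}. Heavy tails at the scale of the noise are familiar from wavelet shrinkage \citep{JS}; see also \citet{AC} on adaptation through heavy tails.

\section{Theoretical Results}\label{sec:theory}

For forests with constant leaves, \citet{RvdP} and \citet{RS} obtained near-minimax contraction for H\"older exponents at most one. \citet{JR} extended this to sparse, piecewise anisotropic and possibly discontinuous functions. Soft trees reach every isotropic smoothness \citep{LY}. All of these rates carry logarithmic factors. More recently, \citet{HJ} treated sums of anisotropic functions in rotated coordinates, and \citet{XGT} studied least-squares trees on piecewise Besov classes. We borrow from the latter the idea of box-specific variables and norms. Their exponents are at most one, and their oracle inequality charges $\log(np)$ per leaf. For other procedures, adaptation without a logarithm is known on a single smoothness class, for example through dyadic piecewise polynomial selection \citep{Ak} or block priors \citep{GZ}.

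\textbf{Setting and notation.} Let $\|f\|_n^2=n^{-1}\sum_if(\bx_i)^2$. The posterior \emph{contracts at rate $\epsilon_n$} if, for some constant $C$,
\[
\E_0\,\Pi\big\{\|f-f_0\|_n+|\sigma^2-\sigma_0^2|>C\epsilon_n\mid\by\big\}\longrightarrow0.
\]
Every rate below is assumed to tend to zero. The design, $f_0$, and all quantities not declared fixed may vary with $n$. A box is a product of intervals.

\begin{definition}[Piecewise sparse anisotropic H\"older class]\label{def:class}
Let boxes $\Psi_1,\dots,\Psi_R$ partition $[0,1]^p$. For each $r$, let $S_r$ be a set of $d$ variables outside which all sides of $\Psi_r$ equal $[0,1]$. For $j\in S_r$, let $w_{rj}$ be the side length and let $\alpha_{rj}>0$ and $\lambda_{rj}\ge0$. The class $\calH$ consists of all $f$ with $\|f\|_\infty\le B$ such that, on each $\Psi_r$, $f$ depends only on the variables in $S_r$ and every univariate slice $g$ in a direction $j\in S_r$ satisfies
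\[
|g^{(s)}(x)-g^{(s)}(x')|\le\lambda_{rj}|x-x'|^{\alpha_{rj}-s},\qquad s=\lceil\alpha_{rj}\rceil-1.
\]
\end{definition}

With $d=p$ this contains the class of \citet{Yee}. It requires neither continuity, nor equal harmonic means, nor a partition generated by a tree. An irrelevant variable in $S_r$ has $\alpha_{rj}=1$ and $\lambda_{rj}=0$. We write $G_0$ for the number of distinct sets among $S_1,\dots,S_R$.

Up to a constant, resolving $f_0$ to accuracy $\delta$ on $\Psi_r$ takes
\begin{equation}\label{eq:N}
N_r(\delta)=\prod_{j\in S_r}\max\big\{1,\;w_{rj}(\lambda_{rj}/\delta)^{1/\alpha_{rj}}\big\}
\end{equation}
cells. If $\Psi_r$ contains $n_r$ design points, the best bias--variance balance at a price of $K$ per cell is
\[
\calR_n(K)=\frac1n\sum_{r=1}^R\inf_{\delta>0}\big\{n_r\delta^2+KN_r(\delta)\big\}.
\]

We make two standing assumptions.
\begin{itemize}
\item[(A1)] $f_0\in\calH$, with all $\alpha_{rj}\le m$ and $1\le B\le n^a$. The integers $d,m$ and the number $a>0$ are fixed.
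\item[(A2)] The activation $\varphi$ is fixed, Lipschitz on $\R$, and not a polynomial.
\end{itemize}
The standardized prior does not use $m$ or $a$, so one prior serves all smoothness levels.

\begin{definition}[Order of an activation]
The activation has \emph{order} $k\in\{1,2,\dots\}$ if its $k$th distributional derivative is a locally finite measure. It has order $\infty$ if, on some open interval, it is infinitely differentiable and not a polynomial.
\end{definition}

The cosine, hyperbolic tangent and sigmoid have order $\infty$. A $C^k$ activation has order $k$, and the ReLU has order two. Our first step is to approximate polynomials by a few ridge functions with controlled weights. The method is classical \citep{Leshno,Mh}.

\begin{lemma}\label{lem:ridge}
(a) Let $\varphi$ have order $\infty$, fix $q$, and put $U=\binom{q+d}{d}$. There are $\omega_1,\dots,\omega_U$, $b_0$ and $C$ with the following property. For every polynomial $P$ of total degree at most $q$ with coefficients bounded by $A$, there are $|\beta_u|\le CA$ such that
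\[
\Big|P(\bz)-\sum_{u=1}^U\beta_u\varphi(\omega_u^\top\bz+b_0)\Big|\le CA\|\bz\|_\infty^{q+1},\qquad\bz\in[0,1]^d.
\]
(b) Fix $q_0$. Take $\zeta=0$ if $\varphi$ has order $\infty$, and any $\zeta>1/k$ if it has finite order $k$. Let $P$ have degree at most $q_0$ and be bounded by $A\ge1$ on $[0,1]^d$. Then $P$ is uniformly within $1$ on that cube of a sum of at most $CA^\zeta$ ridge functions, with inner weights bounded by $C$ and outer weights bounded by $CA^C$.
\end{lemma}

We apply the lemma to the differences between piecewise polynomial approximations at successive resolutions, and give each difference its own trees. Most leaves belong to the finest layers, where the signal is comparable with the noise, so each needs only constant precision. The same principle removes logarithms from entropy and coding bounds \citep{BS,CDDD}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2) and use the standardized prior, with any fixed $D\ge1$ and any design.

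(a) If $\varphi$ has order $\infty$, the posterior contracts at the rate given by
\[
\epsilon_n^2=\min\Big\{\calR_n(1)+\frac{R\log n\log\log n}{n},\;\calR_n(\log n)\Big\}+\frac{G_0\log(2p)}{n}.
\]
(b) Let $\varphi$ have order $k\le\infty$, and let $R$, $B$ and the $\lambda_{rj}$ be bounded. Fix $t>1/k$ such that $\sum_{j:\lambda_{rj}>0}1/\alpha_{rj}\le t$ for all $r$. Then the posterior contracts at the rate
\[
\epsilon_n=n^{-1/(2+t)}+\sqrt{\log(2p)/n}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:mainproof}. Besides the layered approximation, it needs an entropy bound without a logarithm, although the inner weights are continuous and many trees overlap. We obtain this by adding Gaussian widths over leaves.

To compare with \eqref{eq:old}, fix $t$ and $\alpha_{\max}\le m$, and suppose that $\lambda\ge1$ and
\begin{equation}\label{eq:common}
\lambda_{rj}=\lambda,\qquad\alpha_{rj}\le\alpha_{\max},\qquad\sum_{j\in S_r}1/\alpha_{rj}\le t\qquad\text{for all }r\text{ and }j\in S_r.
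\end{equation}
Put $t_-=t-1/\alpha_{\max}$ and $\psi_t(K)=(\lambda^tK/n)^{1/(2+t)}$. For fixed $p$ and $t=p/\bar\alpha$, the rate \eqref{eq:old} is a constant multiple of $\psi_t(R\log n)$.

\begin{corollary}\label{cor:explicit}
Under \eqref{eq:common} and the conditions of Theorem~\ref{thm:main}(a), the posterior contracts at the rate
\[
\psi_t(1)+\psi_{t_-}(R)+\sqrt{\frac{R\log n\log\log n+G_0\log(2p)}{n}}.
\]
If $p=d$, it also contracts at the rate $\psi_t(R\log n)$, so it is never slower than \eqref{eq:old}.
\end{corollary}

No procedure can improve the leading term, even if it is told the boxes, the variables and the smoothness.

\begin{theorem}\label{thm:lower}
Let $\calH$ be as in (A1) and let the $\bx_i$ be independent and uniform on $[0,1]^p$. Put $\bar n_r=n\vol(\Psi_r)$, and suppose that $N_r(1)\le\bar n_r$ for all $r$. Define $\bar\calR_n$ as $\calR_n(1)$ with $\bar n_r$ in place of $n_r$. Then
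\[
\inf_{\hat f}\sup_{f_0\in\calH}\E\|\hat f-f_0\|_n^2\ge c\,\bar\calR_n,
\]
where $c>0$ depends only on $d$, $m$ and $\sigma_0$. Moreover, $\calR_n(1)\le3\bar\calR_n+(\log n)/n$ with probability tending to one.
\end{theorem}

Thus the rate in Theorem~\ref{thm:main}(a) is minimax up to a constant whenever $R\log n\log\log n+G_0\log(2p)\lesssim n\bar\calR_n$. A selection term of order $(\log p)/n$ is also needed in general \citep{YT}.

Both leading terms of Corollary~\ref{cor:explicit} occur in the lower bound. Suppose the sums in \eqref{eq:common} equal $t$. For every partition, $N_r(\delta)\ge\vol(\Psi_r)(\lambda/\delta)^t$, so $\bar\calR_n\ge\psi_t(1)^2$. For $R$ equal slabs cut along a variable with exponent $\alpha_{\max}$, we have $N_r(\delta)\ge(\lambda/\delta)^{t_-}$, so $\bar\calR_n\ge\psi_{t_-}(R)^2$.

We finally return to the original prior.

\begin{theorem}\label{thm:orig}
Use the original prior with fixed $M$, $D$ and $p=d$. Assume (A1)--(A2) and \eqref{eq:common}, and let the $\Psi_r$ be the leaves of a binary tree with axis-parallel cuts.

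(a) Let $\varphi$ have order $\infty$. Let the boxes have positive volume, and let the partition, the exponents, $\lambda$ and $B$ be fixed. If $MD\ge\binom{m+p}{p}$, the posterior contracts at the rate $(\log n/n)^{1/(2+t)}$.

(b) Let $\varphi=\cos$ and fix $t'>t_-$. Suppose that the tree has depth at most $a\log n$, all $w_{rj}\ge n^{-a}$, and $B\le\min\{\lambda,a\sqrt{\log n}\}$. If $MD$ exceeds a constant depending only on $p$, $m$ and $t'-t_-$, the posterior contracts at the rate $\psi_t(\log n)+\psi_{t'}(R\log n)$.

(c) Let $\varphi=\cos$, $p=R=\lambda=B=1$ and $x_i=i/n$. Fix the exponent $\alpha$, and let $MD\ge\lceil\alpha\rceil+1$. There are $c>0$ and a sequence of functions $f_0\in\calH$ for which
\[
\E_0\,\Pi\big\{\|f-f_0\|_n\le c(\log n/n)^{\alpha/(2\alpha+1)}\mid\by\big\}\longrightarrow0.
\]
\end{theorem}

By part (a), the recommended sizes $M=50$ and $D=1$ already cover all exponents up to $49$ on the line and up to $8$ in the plane.

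\section{Discussion}\label{sec:disc}

One ridge function per leaf is enough for exact adaptation to piecewise anisotropic smoothness of any order. The number of pieces has no effect on the rate until some pieces become thinner than the cells needed to approximate the function.

The results have three limits. First, our constants depend on $d$. We allow very large $p$ under sparsity, but we do not cover the regime $p\to\infty$ with every variable active, which the statement of \citet{Yee} permits for $p=o(\log n)$. Second, we have not shown that the term $R\log n\log\log n$ is sharp. Third, the standardized prior calls for sampler moves that add and delete trees and groups, and we have not studied their implementation or mixing.

\appendix
\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ depend only on fixed quantities and may change from line to line. We identify a function with its vector of values at the design points, and write $\|f\|=\sqrt n\|f\|_n$ for the Euclidean norm. Covering numbers $\mathsf N(r,\cdot)$ refer to this norm. The \emph{cost} of an event is minus the logarithm of its prior probability.

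\subsection{Ridge and polynomial approximations}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
(a) There is an open interval on which $\varphi$ is smooth and $\varphi^{(q)}$ has no zero. This is the only property of $\varphi$ that we use. By Rolle's theorem the lower derivatives have finitely many zeros there, so some $b_0$ in the interval has $\varphi^{(s)}(b_0)\ne0$ for all $s\le q$. Restrict $\omega$ to a cube around $0$ so small that $\omega^\top\bz+b_0$ stays in a compact subinterval for $\bz\in[0,1]^d$. Then $\varphi(\omega^\top\bz+b_0)$ differs by at most $C\|\bz\|_\infty^{q+1}$ from
\[
P_\omega(\bz)=\sum_{|\kappa|\le q}\frac{\varphi^{(|\kappa|)}(b_0)}{\kappa!}\,\omega^\kappa\bz^\kappa.
\]
A linear functional that annihilates every $P_\omega$ annihilates every $\bz^\kappa$ with $|\kappa|\le q$, by comparing coefficients in $\omega$. Hence some $P_{\omega_1},\dots,P_{\omega_U}$ form a basis of the polynomials of degree at most $q$. Expand $P$ in this basis.

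(b) Take $q\ge q_0$ and $\eta=(c/A)^{1/(q+1-q_0)}$, with $c<1$ small. The coefficients of $P(\cdot/\eta)$ are at most $CA\eta^{-q_0}\le CA^{1+\upsilon}$, where $\upsilon=q_0/(q+1-q_0)$. Apply (a) to this polynomial at the point $\eta\bz$. This gives $U$ ridge functions with outer weights at most $CA^{1+\upsilon}$ and error at most $CA\eta^{q+1-q_0}\le1/2$, which settles order $\infty$.

For order $k$, choose $q$ so that $(1+\upsilon)/k\le\zeta$. Since $\varphi$ is not a polynomial, some $\chi\in C_c^\infty(\R)$ has $(\varphi*\chi)^{(q)}\not\equiv0$. The preceding construction therefore applies to $\varphi*\chi$. For bounded $x$, the function $v\mapsto\varphi(x-v)\chi(v)$ has compact support, and its $k$th derivative is a measure of uniformly bounded total variation. The Euler--Maclaurin formula gives
\[
\Big|(\varphi*\chi)(x)-\frac1L\sum_{i\in\mathbb Z}\chi(i/L)\varphi(x-i/L)\Big|\le CL^{-k},
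\]
and the sum has $O(L)$ nonzero terms. Substitute it for each of the $U$ units, with $L=\lceil CA^{(1+\upsilon)/k}\rceil$. The additional error is at most $1/2$.
\end{proof}

For the next lemma, consider one box in its $d$ variables and drop the index $r$. Fix $\delta>0$ and let $I=\min\{i\ge0:N(2^i\delta)=1\}$. For $0\le i\le I$, let $\calG_i$ be the grid that divides side $j$ into $J_{ij}$ equal parts, where $J_{ij}$ is the smallest power of two not below $\max\{1,w_j(\lambda_j/(2^i\delta))^{1/\alpha_j}\}$. These grids are nested. Let $K_i$ be the number of cells in $\calG_i$, so that $K_I=1$.

\begin{lemma}[Layered approximation]\label{lem:layers}
There are functions $e_0,\dots,e_I$, with $e_i$ a polynomial of degree at most $md$ on each cell of $\calG_i$, such that on the box
\[
\Big|f_0-\sum_{i=0}^Ie_i\Big|\le C\delta,\qquad|e_i|\le C2^i\delta\quad(i<I),\qquad|e_I|\le CB.
\]
Moreover, $K_i\le2^dN(2^i\delta)\le C2^{-i/m}N(\delta)$ and $I\le1+m\log_2N(\delta)$.
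\end{lemma}

\begin{proof}
On a cell with sides $h_j$, let $L_j$ be Lagrange interpolation in variable $j$ at $m+1$ interior points in fixed relative positions. If $h_j=0$, let $L_j$ be the identity. The operator $L_j$ has supremum norm at most $C$ and reproduces polynomials of degree $m$. Taylor's theorem therefore gives $|f_0-L_jf_0|\le C\lambda_jh_j^{\alpha_j}$. From
\[
f_0-L_1\cdots L_df_0=\sum_jL_1\cdots L_{j-1}(f_0-L_jf_0),
\]
the cellwise interpolant $F_i$ on $\calG_i$ satisfies $|f_0-F_i|\le C2^i\delta$. Also $|F_i|\le CB$. Take $e_i=F_i-F_{i+1}$ for $i<I$ and $e_I=F_I$.

If $i<I$, some factor of $N(2^i\delta)$ exceeds one. That factor is $2^{-i/\alpha_j}$ times the corresponding factor of $N(\delta)$, and no other factor has increased. Hence $1<N(2^i\delta)\le2^{-i/m}N(\delta)$. When $I\ge1$, the case $i=I-1$ gives the remaining claims about $I$ and $K_I$. When $I=0$ they are immediate.
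\end{proof}

\subsection{A contraction criterion}

The following is the prior mass and testing argument of \citet{GvdV}, in a form that handles the unknown variance.

\begin{lemma}\label{lem:criterion}
Assume (P3), and let $\log n\le T=o(n)$. Suppose that
\begin{itemize}
\item[(i)] $\Pi(\|f-f_0\|^2\le C_0T)\ge e^{-C_0T}$ for a constant $C_0$;
\item[(ii)] for each fixed $A\ge1$ and all large $n$, some set $\calF$ of forests has $\Pi(\calF^c)\le e^{-AT}$ and $\log\mathsf N(\sqrt T,\calF)\le C_AT$.
\end{itemize}
Then the posterior contracts at the rate $\sqrt{T/n}$. For $A$ large enough, also $\E_0\Pi(\calF^c\mid\by)\to0$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the likelihood ratio of $(f,\sigma)$ to $(f_0,\sigma_0)$. The set where $\|f-f_0\|^2\le C_0T$ and $1\le\sigma^2/\sigma_0^2\le1+1/n$ has prior mass at least $e^{-CT}$. On it,
\[
\log\Lambda\ge-\tfrac12+\langle\xi,f-f_0\rangle/\sigma_0-C_0T/(2\sigma_0^2).
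\]
Apply Jensen's inequality on this set, and then Chebyshev's inequality to the averaged linear term. We obtain $\int\Lambda\,d\Pi\ge e^{-C_1T}$ with probability tending to one.

Take $A\ge C_1+1$ and a minimal $\sqrt T$-net of $\calF$. Put $u^2=2\sigma_0^2(C_A+1)$. Let $E$ be the event that
\[
\big|\|\by-f_0\|-\sigma_0\sqrt n\big|\le\sigma_0\sqrt T,\qquad\langle\by-f_0,g-f_0\rangle\le u\sqrt T\|g-f_0\|\quad\text{for every net point }g.
\]
Then $\P_0(E)\to1$. For suitable constants $H$ and $H'$, we claim that $\P_{f,\sigma}(E)\le e^{-AT}$ for $f\in\calF$ in each of three cases.

If $\sigma>2\sigma_0$, Anderson's inequality bounds the probability by $\P(\chi_n^2\le n/2)\le e^{-cn}$.

If $\sigma\le2\sigma_0$ and $\|f-f_0\|>H\sqrt T$, take a net point $g$ within $\sqrt T$ of $f$. The component of $\by-f_0$ along $g-f_0$ is normal, with mean at least $(H-2)\sqrt T$ and variance at most $4\sigma_0^2$. On $E$ it is at most $u\sqrt T$. A large $H$ gives the claim.

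If $\sigma\le2\sigma_0$, $\|f-f_0\|\le H\sqrt T$ and $|\sigma-\sigma_0|>H'\sqrt{T/n}$, write $\by=f+\sigma\xi'$. On $E$ we have $|\|\xi'\|-\sqrt n|\ge(H'-H-\sigma_0)\sqrt T/(2\sigma_0)$. Gaussian concentration gives the claim for large $H'$.

By Fubini's theorem, the integral of $\Lambda\bm 1_E$ over $\calF^c$ and these three cases has $\P_0$-expectation at most $2e^{-AT}$. Dividing by $e^{-C_1T}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Put $T=n\epsilon_n^2$, so that $T\ge\max\{\log n,\log(2p)\}$ for large $n$. We use three facts about a single leaf. First, (A2) and the normalization in \eqref{eq:leaf} give
\begin{equation}\label{eq:lip}
\|g_\ell(\cdot;\theta)-g_\ell(\cdot;\theta')\|\le C(1+\|\theta\|_\infty+\|\theta'\|_\infty)\|\theta-\theta'\|_\infty,
\end{equation}
where $g_\ell$ is zero outside its box. Second, the outer weights and the slopes have multivariate Student distributions, so $\E\|\theta_\ell\|_\infty^c<\infty$ for some $c>0$. Third, let $\theta^*$ have outer weights $\beta^*$ and inner weights bounded by a constant. The Student density then gives
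\begin{equation}\label{eq:ball}
-\log\Pi(\|\theta_\ell-\theta^*\|_\infty\le\eta)\le C\log\frac{2+\|\beta^*\|_\infty}{\eta},\qquad0<\eta\le1.
\end{equation}
For the cosine, target offsets are always reduced modulo $2\pi$.

\begin{lemma}[Prior concentration]\label{lem:mass}
In both parts of Theorem~\ref{thm:main}, $\Pi(\|f-f_0\|^2\le CT)\ge e^{-CT}$.
\end{lemma}

\begin{proof}
Ignore boxes with $n_r=0$. Shrink every other box, in the variables $S_r$, to the smallest closed box containing its design points. This does not increase $N_r$.

\textbf{(1) Resolutions.} In part (a), choose $\delta_r$ to attain, within a factor of four, the infimum in whichever of $\calR_n(1)$ and $\calR_n(\log n)$ gives the minimum. We may take $\delta_r\ge n^{-1/2}$, because raising $\delta_r$ to this value adds at most one to an objective that is at least one. Put $T_r=n_r\delta_r^2+N_r(\delta_r)$, $\mu=1/m$ and $\zeta=0$.

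In part (b), put $\delta_r=n^{-1/(2+t)}$, $T_r=\delta_r^{-t}=n\delta_r^2$ and $\mu=t$. Choose $\zeta<t$ as permitted by Lemma~\ref{lem:ridge}(b). Here $2^I\delta_r\le C$, and $N_r(2^i\delta_r)\le C(2^i\delta_r)^{-t}$ for $i\le I$.

In both cases Lemma~\ref{lem:layers} gives, for each box,
\begin{equation}\label{eq:decay}
K_i\le C2^{-\mu i}T_r,\qquad n_r\delta_r^2\le T_r,\qquad\sum_rT_r\le CT.
\end{equation}

\textbf{(2) Target trees.} Fix a box and write $\delta=\delta_r$. Put
\[
\pi_i=(i+1)^{-2},\quad A_i=C2^i(i+1)^2\quad(i<I),\qquad\pi_I=1,\quad A_I=C(1+B/\delta).
\]
Then $|e_i|/(\pi_i\delta)\le A_i$. Apply Lemma~\ref{lem:ridge}(b) to $e_i/(\pi_i\delta)$ on each cell of $\calG_i$, in standardized coordinates. After padding with zero units, this approximates $e_i$ within $\pi_i\delta$ by $M_i=\lceil CA_i^\zeta\rceil$ ridge functions per cell.

We use $M_i$ trees for layer $i$. Each isolates the shrunken box by $2d$ data cuts and then forms $\calG_i$ by midpoint cuts. By (S2), one such tree structure costs at most $C(K_i+\log n)$. In each cell, assign one of the $M_i$ ridge functions to each tree and set the other $D-1$ units to zero. The resulting targets $\theta_\ell^*$ have bounded inner weights and
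\[
\|\beta_\ell^*\|_\infty\le C\sqrt{n_\ell}\,\delta A_i^C.
\]
Leaves without design points need no target. Since $\sum_i\pi_i\le3$, the sum of all targets is within $C\delta$ of $f_0$ at the design points of the box.

\textbf{(3) A neighborhood of the targets.} In every occupied leaf of layer $i$ inside the box, require
\[
\|\theta_\ell-\theta_\ell^*\|_\infty\le\frac{\pi_i}{M_i(1+\|\beta_\ell^*\|_\infty)}.
\]
By \eqref{eq:lip}, the leaf's error has norm at most $C\pi_i/M_i$. The leaves of one tree are disjoint, so these errors together have norm at most $C\sum_i\pi_i\sqrt{K_i}\le C\sqrt{T_r}$. They are supported in $\Psi_r$. In each of the $2d$ leaves outside the box, require $\|\theta_\ell\|_\infty\le1/n$. This costs $C\log n$ per tree and contributes an error of norm at most $C/n$ per tree.

\textbf{(4) Cost of one box.} For $i<I$ we have $\log A_i\le C(i+1)$. By \eqref{eq:ball}, an inside leaf of layer $i$ costs at most $C\{i+1+\log(1+n_\ell\delta^2)\}$. The logarithm is concave and $K\mapsto K\log(1+T_r/K)$ is increasing, so \eqref{eq:decay} gives
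\[
\sum_{\ell\in\calG_i}\log(1+n_\ell\delta^2)\le K_i\log(1+T_r/K_i)\le C(i+1)2^{-\mu i}T_r.
\]
A tree of layer $I$ has one inside leaf. It costs at most $C\log n$, since $A_I\le n^C$ and $n_r\delta^2\le Cn$. The total cost for the box is therefore at most
\begin{equation}\label{eq:cost}
CT_r\sum_{i<I}M_i(i+1)2^{-\mu i}+C\log n\sum_{i\le I}M_i.
\end{equation}
The first sum is bounded by a constant, because $\zeta<\mu$.

In part (a), the second term is at most $C\log n\log(2N_r(\delta))$ by Lemma~\ref{lem:layers}. For $N\ge1$,
\[
\log n\,\log(2N)\le\min\{N+\log n\,\log(2\log n),\;N\log n\}.
\]
Hence \eqref{eq:cost} sums over $r$ to at most $CT$ for either choice in step (1). In part (b), the second term is at most $C\delta^{-\zeta}(\log n)^C\le C\delta^{-t}$, with the same conclusion.

\textbf{(5) Assembling the forest.} The bounds in step (4) also show that there are at most $CT\le Cn$ trees. Put trees with the same $S_r$ in one group. By (S1), the number of groups, their variables and their sizes cost at most $(d+1)G_0\log(2p)+CT\le CT$. The outside leaves contribute an error of norm at most $C$. The other errors have disjoint supports for different boxes, so $\|f-f_0\|^2\le C(1+\sum_rT_r)\le CT$.
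\end{proof}

Define the complexity of a forest by
\[
W=G\log(2p)+\#\{\text{nodes}\}+\#\{\text{data cuts}\}\log n+\sum_\ell\log(2+\|\theta_\ell\|_\infty).
\]

\begin{lemma}[Metric entropy]\label{lem:entropy}
For $s\ge1$ and $r>0$, $\log\mathsf N(r,\{W\le s\})\le Cs+Cs^2/r^2$.
\end{lemma}

\begin{proof}
For bounded $V\subset\R^n$, let $\gw(V)=\E\sup_{v\in V}\langle\xi,v\rangle$. This Gaussian width is additive under Minkowski sums. We use two standard facts \citep[Chapter 7]{V}. By the Sudakov--Fernique inequality, the image of $[0,1]^q$ under an $L$-Lipschitz map has width at most $Lq$. By Sudakov's minoration, $\log\mathsf N(r,V)\le C\gw(V)^2/r^2$.

If $W\le s$, there are at most $s$ nodes. The grouping, the shapes, the types of cut and the position of each splitting variable within its set therefore have $e^{Cs}$ possible values. The variable sets have at most $p^{dG}\le e^{ds}$ values. Each data cut has $2n$ values, giving $e^{Cs}$ in all. These choices determine all leaf boxes and all $n_\ell$. The positive integers $a_\ell=\lceil\log(2+\|\theta_\ell\|_\infty)\rceil$ sum to at most $s$, so they also have $e^{Cs}$ values.

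Fix all of these and put $q=D(d+2)$. Divide the cube $[-e^{a_\ell},e^{a_\ell}]^q$, which contains $\theta_\ell$, into at most $e^{Ca_\ell}$ cubes of side at most $e^{-a_\ell}$. There are $e^{Cs}$ ways to choose one small cube for every leaf. By \eqref{eq:lip}, the outputs of a leaf over its small cube form the image of $[0,1]^q$ under a $C$-Lipschitz map, and so have width at most $C$. The corresponding forests form a Minkowski sum of at most $s$ such sets, of width at most $Cs$. Apply Sudakov's minoration to each of these $e^{Cs}$ sums.
\end{proof}

\begin{lemma}[Prior mass of the sieve]\label{lem:sieve}
There is $c>0$ such that $\Pi(W>s)\le18p\,e^{-cs}$ for all $s$.
\end{lemma}

\begin{proof}
Let $W_1$ be the contribution of one tree to the last three terms of $W$. Let $z_h$ be the expectation of $e^{cW_1}$ restricted to trees with at most $h$ levels, with $z_0=0$. For $c\le1$, a cut contributes the factor $1+(n^c-1)/n\le1+c$. Hence
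\[
z_{h+1}\le\Phi_c(z_h),\qquad\Phi_c(z)=e^c\big\{(1-\gamma)\E(2+\|\theta_\ell\|_\infty)^c+\gamma(1+c)z^2\big\}.
\]
Fix $z_*$ with $1<z_*<\min\{6/5,(1-\gamma)/\gamma\}$. Then $\Phi_0(z_*)<z_*$. By dominated convergence, $\Phi_c(z_*)\le z_*$ for some $c\in(0,1/4]$ that does not depend on $n$ or $p$. Induction gives $z_h\le z_*$. The tree is almost surely finite, so $\E e^{cW_1}\le6/5$.

The trees of one group thus contribute at most $\sum_{j\ge1}2^{-j}(6/5)^j=3/2$. Since $(3/2)2^{-3/4}<0.9$,
\[
\E e^{cW}\le\sum_{g\ge1}(2p)^{1-g+cg}(3/2)^g\le2p\sum_{g\ge1}0.9^g=18p.
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:mass} is condition (i) of Lemma~\ref{lem:criterion}. Given $A$, take $\calF=\{W\le A'T\}$ with $A'$ large. Since $T\ge\log(2p)$, Lemma~\ref{lem:sieve} gives $\Pi(\calF^c)\le e^{-AT}$. Lemma~\ref{lem:entropy} with $r=\sqrt T$ gives the entropy bound in condition (ii).
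\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
For $u\ge1$ and $1\le v\le u^{1/\alpha_{\max}}$, we claim that
\begin{equation}\label{eq:count}
\sum_{r=1}^R\prod_{j\in S_r}\max\{v,w_{rj}u^{1/\alpha_{rj}}\}\le u^t+Rvu^{t_-}.
\end{equation}
If every maximum in a product is attained by its second entry, the product is at most $\vol(\Psi_r)u^t$, and the volumes sum to one. Otherwise one factor equals $v$ and each other factor is at most $u^{1/\alpha_{rj}}$, so the product is at most $vu^{t_-}$.

Take $\delta=\psi_t(1)+\psi_{t_-}(R)$ in every box, and apply \eqref{eq:count} with $u=\lambda/\delta$ and $v=1$. This gives $\calR_n(1)\le3\delta^2$. For the last assertion take $\delta=\psi_t(R\log n)$. Then $N_r(\delta)\le(\lambda/\delta)^t$, so $\calR_n(\log n)\le2\delta^2$, and $G_0=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's construction on each box. By continuity and the assumption $N_r(1)\le\bar n_r$, there is $\delta_r\in(0,1]$ with $\bar n_r\delta_r^2=N_r(\delta_r)$. Put $Z=\sum_r\bar n_r\delta_r^2$. One term in each infimum increases with $\delta$ and the other does not, so $Z\le n\bar\calR_n\le2Z$.

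Call a direction active in $\Psi_r$ if $w_{rj}(\lambda_{rj}/\delta_r)^{1/\alpha_{rj}}>1$. Divide each active side into equal parts, their number being the ceiling of this quantity. This gives at least $N_r(\delta_r)$ cells, with active sides $h_j\ge\frac12(\delta_r/\lambda_{rj})^{1/\alpha_{rj}}$. Fix a nonzero smooth $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. On a cell $Q$ with standardized coordinates $z_j$, put $\chi_Q=c_1\delta_r\prod_{j\text{ active}}\chi(z_j)$, and put $\chi_Q=0$ elsewhere.

For any signs $s_Q$, the function $\sum_Qs_Q\chi_Q$ has H\"older constant at most $Cc_1\delta_rh_j^{-\alpha_{rj}}\le Cc_1\lambda_{rj}$ in an active direction of $\Psi_r$. On $\Psi_r$ it is constant in the other directions. It therefore belongs to $\calH$ if $c_1\le1$ is small.

Give the signs independent uniform priors and put $V_Q=\|\chi_Q\|^2$. Given the design, the likelihood factorizes over cells. The Bayes risk for the loss $\|\hat f-f_0\|^2$ is
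\[
\sum_QV_Q\,\E\operatorname{sech}^2\big(\langle\by,\chi_Q\rangle/\sigma_0^2\big)\ge c\sum_QV_Q\bm 1\{V_Q\le3\},
\]
because $\langle\by,\chi_Q\rangle\sim\mathcal N(s_QV_Q,\sigma_0^2V_Q)$. Now average over the design. We have $\chi_Q^2\le1$ and $\E V_Q\le\bar n_r\delta_r^2/N_r(\delta_r)=1$. Independence and Markov's inequality give
\[
\E\big[V_Q\bm 1\{V_Q\le3\}\big]\ge\sum_i\E\big[\chi_Q(\bx_i)^2\big]\,\P\Big(\sum_{i'\ne i}\chi_Q(\bx_{i'})^2\le2\Big)\ge\tfrac12\E V_Q.
\]
Since $\sum_Q\E V_Q\ge cZ$, the lower bound follows.

Finally, $n\calR_n(1)\le Z+\sum_rn_r\delta_r^2$. The last sum is a sum of $n$ independent variables in $[0,1]$, with mean $Z$ and variance at most $Z$. By Chebyshev's inequality it exceeds $2Z+\log n$ with probability at most $1/\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:orig}}

\begin{lemma}\label{lem:orig}
Use the original prior with fixed $M$, $D$ and $p$. Let $\delta\to0$ and $T=n\delta^2\ge n^c$. Suppose that some tree partition has depth $O(\log n)$ and $K=O(T/\log n)$ cells. Suppose also that, on each cell, $f_0$ is within $C\delta$ of a sum of at most $MD$ ridge functions with
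\[
|\beta|+|b|\le C\sqrt{\log n},\qquad\|\omega\|_\infty\le n^C.
\]
Then the posterior contracts at the rate $\delta$, and concentrates on forests with $O(T/\log n)$ leaves.
\end{lemma}

\begin{proof}
Remove branches without design points, and move the remaining cuts to observed values without changing how the design is divided. Give all $M$ trees the resulting structure. By (P1), this costs $O(K\log n)$. In each cell, distribute the ridge functions among the trees and pad with zeros. Require all weights to lie within $n^{-C'}$ of these targets. For large $C'$, this changes $f$ by at most $\delta$. The Student and Gaussian densities, with (P2) for the joint density of the outer weights, show that the cost is again $O(K\log n)$. This verifies condition (i) of Lemma~\ref{lem:criterion}.

For condition (ii), let $\calF$ consist of the forests with at most $k=\lceil A'T/\log n\rceil$ leaves and $\sum_\ell\log(2+\|\theta_\ell\|_\infty)\le A''T$. The $i$th shallowest internal node of a tree has depth at least $\log_2i$. There are at most $4^j$ shapes with $j$ internal nodes, so their total probability is at most $4^j\gamma^{\log_2j!}\le4^j/j!$. As $\log k\gtrsim\log n$, the leaf bound fails with probability at most $e^{-cA'T}$.

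Given at most $k$ leaves, all outer weights are bounded by $n$ except with probability $2kDe^{-cn^2}$. The inner weights are independent across leaves and have a finite moment of some positive order. The exponential Markov inequality now gives $\Pi(\calF^c)\le e^{-AT}$ if $A'$, and then $A''$, are large.

There are at most $(Cpn)^k=e^{O(T)}$ tree structures, and $e^{O(T)}$ values of the integers $a_\ell$ defined in the proof of Lemma~\ref{lem:entropy}. Rounding each $\theta_\ell$ to a grid of mesh $e^{-a_\ell}/n$ changes $f$ uniformly by at most $C/n\le\delta$. The number of grid points is at most $\exp\{C\sum_\ell(a_\ell+\log n)\}=e^{O(T)}$.
\end{proof}

\textbf{Part (a).} Put $\delta=(\log n/n)^{1/(2+t)}$ and refine each box by its grid $\calG_0$. There are $O(\delta^{-t})=O(T/\log n)$ cells and the depth is $O(\log n)$. Since the boxes and constants are fixed, $2^I\delta\asymp1$. Hence, for every $i\le I$, the sides in $\calG_i$ are of order $(2^i\delta)^{1/\alpha_j}$ and $|e_i|\le C2^i\delta$.

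Expand $F_0=\sum_ie_i$ about the lower corner $\bx_0$ of a cell of $\calG_0$. Put $s(\kappa)=\sum_j\kappa_j/\alpha_j$. Equivalence of norms for polynomials, applied on the enclosing cell of each $\calG_i$, bounds the coefficient of $(\bx-\bx_0)^\kappa$ by
\[
C\sum_{i\le I}(2^i\delta)^{1-s(\kappa)}.
\]
If $s(\kappa)>1$, this is $O(\delta^{1-s(\kappa)})$. That term of the expansion is then $O(\delta)$ on the cell, and we discard it. The remaining terms have total degree at most $m$ and coefficients $O(\log n)$, and the constant term is $O(1)$.

In the variable $\bz=\sqrt{\log n}\,(\bx-\bx_0)$, all remaining coefficients are $O(\sqrt{\log n})$, and $\|\bz\|_\infty\le C\sqrt{\log n}\,\delta^{1/m}\le1$ on the cell. Lemma~\ref{lem:ridge}(a) with $q=m$ gives $\binom{m+p}{p}$ ridge functions with error $O\big((\log n)^{(m+2)/2}\delta^{1+1/m}\big)=o(\delta)$. Their weights in the original coordinates are all $O(\sqrt{\log n})$. Lemma~\ref{lem:orig} applies.

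\textbf{Part (b).} Let $\delta$ be the stated rate, and put
\[
u=\lambda/\delta,\qquad c_0=\min\{t'-t_-,1/(2m)\},\qquad v=(B/\delta)^{c_0}\le u^{c_0}.
\]
Divide side $j$ of $\Psi_r$ into equal parts, their number being the smallest power of two not below $\max\{v,w_{rj}u^{1/\alpha_{rj}}\}$. By \eqref{eq:count} there are $O(u^t+Ru^{t'})=O(n\delta^2/\log n)$ cells. The depth is $O(\log n)$, all cell sides satisfy $h_j\ge n^{-C}$, and $n\delta^2\ge n^{t/(2+t)}$.

We first bound the oscillation of $f_0$ on a cell. Its $j$th side lies in an interval of length $vh_j$ within the side of $\Psi_r$. On that interval, each slice differs from a Taylor polynomial by at most
\[
\lambda(vh_j)^{\alpha_{rj}}\le v^m\delta\le\sqrt{B\delta}\le B/v.
\]
This polynomial is bounded by $2B$, so its derivative is at most $CB/(vh_j)$. Summing over directions, $f_0$ oscillates by at most $CB/v$ on the cell.

Let $P$ be the interpolant from the proof of Lemma~\ref{lem:layers}, in the cell's standardized coordinates $\bz$. It is within $C\delta$ of $f_0$. Interpolation reproduces constants, so the constant coefficient of $P$ is $O(B)$ and all others are $O(B/v)$. With $\eta=v^{-1/(mp)}$, all coefficients of $P(\cdot/\eta)$ are $O(B)$. Apply Lemma~\ref{lem:ridge}(a) at $\eta\bz$, with $q=\lceil mp/c_0\rceil$. This gives $\binom{q+p}{p}$ ridge functions with outer weights $O(B)$ and error at most $CB\eta^{q+1}\le C\delta$. In the original coordinates their slopes are at most $n^C$, and their offsets may be reduced modulo $2\pi$. Lemma~\ref{lem:orig} applies.

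\textbf{Part (c).} The proof of (a), with $m=\lceil\alpha\rceil$, is uniform over $\calH$. By Lemma~\ref{lem:orig}, there is an integer $k\asymp(n/\log n)^{1/(2\alpha+1)}$ such that, along any sequence $f_0\in\calH$, the posterior concentrates on forests with at most $k$ leaves.

Put $U=MD$ and $h=\lfloor n/\{2k(2U+1)\}\rfloor/n\asymp1/k$. Take $2k$ disjoint windows $(s_i,s_i+(2U+1)h]$ in $[0,1]$, with endpoints in $n^{-1}\mathbb Z$. With $\chi$ as in the proof of Theorem~\ref{thm:lower}, let
\[
f_0(x)=c_1h^\alpha\sum_i\chi\big((x-s_i)/h\big).
\]
For small $c_1$ this belongs to $\calH$.

If $f$ has at most $k$ leaves, at least $k$ windows contain no cutpoint. On such a window, $f$ is a sum of $U$ cosines, with frequencies $\omega_1,\dots,\omega_U$ say. Define coefficients $a_j$ by
\[
\sum_{j=0}^{2U}a_jz^j=\prod_{u=1}^U\big(1-2\cos(\omega_uh)z+z^2\big).
\]
Then $a_0=1$ and $\sum_j|a_j|\le4^U$. The polynomial vanishes at $e^{\pm\mathrm i\omega_uh}$, so $\sum_ja_jf(x+jh)=0$ for $x\in(s_i,s_i+h]$. For these $x$ we also have $f_0(x+jh)=0$ when $1\le j\le2U$. Hence
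\[
f_0(x)^2=\Big(\sum_ja_j(f_0-f)(x+jh)\Big)^2\le16^U\sum_{j=0}^{2U}(f_0-f)(x+jh)^2.
\]
Sum over the design points $x\in(s_i,s_i+h]$ in the windows without cutpoints. The points $x+jh$ are distinct design points, and $nh\to\infty$. We obtain $\|f-f_0\|_n^2\ge ckh^{2\alpha+1}\ge c'(\log n/n)^{2\alpha/(2\alpha+1)}$ for every forest with at most $k$ leaves. \qed

\end{document}
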